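# A short proof of the dimension formula for recycled inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recycled inequalities strengthen the standard formulation of robust binary problems with budgeted uncertainty in the objective. Each one is derived from a valid inequality with non-negative coefficients for the underlying nominal problem. If all variables in this nominal inequality have uncertain costs, a theorem of Büsing, Gersing, and Koster gives the dimension of the face induced by the recycled inequality, and thus decides whether it is a facet. We give a short, self-contained proof of the full theorem. We first write the slack of a recycled inequality as a sum of non-negative terms. We then show that, after one linear substitution, the affine hull of the face is a Cartesian product, from which the dimension can be read off.

**Keywords** Robust optimization · Budgeted uncertainty · Polyhedral combinatorics · Facets

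**Mathematics Subject Classification** 90C11 · 90C17 · 90C57

## 1 Introduction

The costs in a combinatorial optimization problem are often known only approximately. The budgeted uncertainty model of Bertsimas and Sim [1, 2] protects a solution against a limited number of cost increases, while keeping the problem a mixed-integer linear program.

We start with a *nominal* problem $\min\{c^\top x \mid x\in X\}$ over a non-empty set
$$X=\{x\in\{0,1\}^n \mid Ax\le b\}.$$
For $i\in[n]=\{1,\dots,n\}$, the cost $c_i$ may rise by at most a *deviation* $\hat c_i\ge 0$. Given an *uncertainty budget* $\Gamma\in[0,n]$, the robust counterpart minimizes $\Gamma z+\sum_{i\in[n]}(c_ix_i+p_i)$ over
$$R=\left\{(x,p,z)\in X\times\mathbb R^n_{\ge0}\times\mathbb R_{\ge0}\;\middle|\; p_i+z\ge \hat c_ix_i\ \ \forall i\in[n]\right\}.$$
We write $\mathcal C^{\mathrm{NOM}}=\operatorname{conv}(X)$ and $\mathcal C^{\mathrm{ROB}}=\operatorname{conv}(R)$.

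The linear relaxation of this model can be weak, which has motivated the search for better descriptions of $\mathcal C^{\mathrm{ROB}}$. Atamtürk [3] gives stronger formulations, and Joung and Park [4] derive cuts from submodularity. Büsing, Gersing, and Koster [5, 6] introduce *recycled inequalities*, which transfer valid inequalities from $\mathcal C^{\mathrm{NOM}}$ to $\mathcal C^{\mathrm{ROB}}$; see also Gersing's dissertation [7]. Their main theorem [6, Theorem 3] determines the dimension of the resulting face of $\mathcal C^{\mathrm{ROB}}$, provided that the nominal inequality has non-negative coefficients and involves only variables with positive deviation.

The proof in [6], which is the simplest previous proof that we know of, counts affinely independent points. It fixes two families of points on the face and characterizes their possible extensions by four properties. Establishing this characterization requires row and column eliminations in a block matrix. A separate lemma supplies the dimension of $\mathcal C^{\mathrm{ROB}}$.

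**Contribution**

We prove the same theorem by identifying the affine hull of the face. In suitable coordinates, it is the product of two explicit spaces, and both inclusions follow directly from the equality conditions of the recycled inequality. No independent points have to be selected or extended, and no matrix has to be reduced. The dimension of $\mathcal C^{\mathrm{ROB}}$ is obtained as a special case.

Several ingredients come from [6]. Our slack decomposition is their validity argument written as an identity, and its equality conditions appear in their proof. Our substitution is, up to sign, one of their row operations, and our tight points are essentially theirs. The simplification lies in substituting first and recognizing the product, which replaces the whole analysis of extensions. We assume no result from [6].

**Outline**

In Sect. 2, we show that recycled inequalities are valid and determine when they are tight. In Sect. 3, we prove the theorem, and afterwards discuss its consequences and the role of its assumption on the deviations.

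## 2 Decomposing the slack of recycled inequalities

We adopt the terminology of [6].

**Definition 1** An inequality $\sum_{i\in[n]}\pi_ix_i\le\pi_0$ with $\pi\in\mathbb R^{n+1}_{\ge0}$ that holds on $\mathcal C^{\mathrm{NOM}}$ is *recyclable*. Its *recycled inequality* is
$$\pi_0z+\sum_{i\in[n]}\pi_ip_i\ \ge\ \sum_{i\in[n]}\pi_i\hat c_ix_i. \tag{1}$$
Its *support* is $S=\{i\in[n]\mid\pi_i>0\}$, and it is *uncertainty-exclusive* if $\hat c_i>0$ for all $i\in S$.

Given a recyclable inequality, let $Y$ be the set of points in $X$ that satisfy it with equality. Let $T$ be the set of points in $R$ that satisfy (1) with equality. The two sets are related as follows.

**Lemma 1** *For every recyclable inequality, (1) is valid for $\mathcal C^{\mathrm{ROB}}$. A point $(x,p,z)\in R$ belongs to $T$ if and only if*

1. *$\hat c_ix_i-p_i=zx_i$ for all $i\in S$, and*
2. *$z=0$ or $x\in Y$.*

**Proof** The slack of (1) at $(x,p,z)\in R$ equals
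$$\sum_{i\in S}\pi_i\,(p_i+zx_i-\hat c_ix_i)\;+\;z\Big(\pi_0-\sum_{i\in S}\pi_ix_i\Big).$$
The bracket in the first sum is $p_i\ge0$ if $x_i=0$, and $p_i+z-\hat c_i\ge0$ if $x_i=1$. The last term is non-negative because $z\ge0$ and $x\in X$. Hence, the slack is non-negative, and it vanishes exactly when every term does. □

## 3 Determining the dimension of the induced face

A convex combination of feasible points is tight for a valid inequality exactly when all points with positive weight are tight. The faces of $\mathcal C^{\mathrm{NOM}}$ and $\mathcal C^{\mathrm{ROB}}$ induced by a recyclable inequality and its recycled inequality are therefore
$$F^{\mathrm{NOM}}(\pi)=\operatorname{conv}(Y)\qquad\text{and}\qquad F^{\mathrm{ROB}}(\pi)=\operatorname{conv}(T).$$

We write $x_S=\operatorname{proj}_S(x)=(x_i)_{i\in S}$ and $\bar S=[n]\setminus S$. The dimension of a set is that of its affine hull, and a facet is a face of codimension one. As usual, $\dim(\emptyset)=-1$ and $\operatorname{span}(\emptyset)=\{0\}$, while $\mathbb R^\emptyset$ is a single point.

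We use two textbook facts. First, the affine hull of a Cartesian product is the product of the affine hulls. Second, points are affinely independent exactly when they become linearly independent upon appending a coordinate $1$. Thus, every set $M\subseteq\mathbb R^S$, including the empty set, satisfies
$$\dim\big(\operatorname{span}\{(v,1)\mid v\in M\}\big)=\dim(M)+1. \tag{2}$$

**Theorem 1** (Büsing, Gersing, and Koster [6, Theorem 3]) *For every recyclable, uncertainty-exclusive inequality with coefficients $\pi$ and support $S$, we have*
$$\dim\big(F^{\mathrm{ROB}}(\pi)\big)=\dim\big(\operatorname{proj}_S(F^{\mathrm{NOM}}(\pi))\big)+\dim\big(\mathcal C^{\mathrm{NOM}}\big)+1+n-|S|. \tag{3}$$
*Moreover, (1) defines a facet of $\mathcal C^{\mathrm{ROB}}$ if and only if $\dim\big(\operatorname{proj}_S(F^{\mathrm{NOM}}(\pi))\big)=|S|-1$.*

**Proof** For $i\in S$, we replace the coordinate $p_i$ by $q_i=\hat c_ix_i-p_i$. This substitution is linear and invertible, so it preserves dimensions. We group the new coordinates as $u=(x,p_{\bar S})$ and $w=(q,z)$, and claim that
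$$\operatorname{aff}(T)=U\times W,\quad\text{where}\quad U=\operatorname{aff}(X)\times\mathbb R^{\bar S},\quad W=\operatorname{span}\{(y_S,1)\mid y\in Y\}. \tag{4}$$

By Lemma 1, every point of $T$ has $w=z\cdot(x_S,1)$ with $z=0$ or $x\in Y$. In both cases $w\in W$, and hence $\operatorname{aff}(T)\subseteq U\times W$.

For the converse, uncertainty-exclusiveness lets us fix $\varepsilon>0$ with $\varepsilon\le\hat c_i$ for all $i\in S$. Consider the points
$$\big(u,\ z\cdot(x_S,1)\big)\quad\text{with}\quad u=(x,p_{\bar S})\in X\times\prod_{i\in\bar S}[\hat c_i,\infty),\quad z\in\{0,\varepsilon\}. \tag{5}$$
They belong to $R$, since for $i\in S$ we have $p_i=(\hat c_i-z)x_i\ge0$ and $p_i+z\ge p_i+zx_i=\hat c_ix_i$. By Lemma 1, they belong to $T$ whenever $z=0$ or $x\in Y$. The points with $z=0$ have affine hull $U\times\{0\}$. For $x=y\in Y$, the two choices of $z$ give points of $T$ that differ by $(0,\varepsilon\cdot(y_S,1))$. Thus, $\operatorname{aff}(T)$ contains $U\times\{0\}$ and is invariant under translation by $\{0\}\times W$. This proves (4).

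Formula (3) follows by adding
$$\dim(U)=\dim\big(\mathcal C^{\mathrm{NOM}}\big)+n-|S|\qquad\text{and}\qquad\dim(W)\overset{(2)}{=}\dim\big(\operatorname{proj}_S(F^{\mathrm{NOM}}(\pi))\big)+1.$$

Finally, we apply (3) to the inequality $0\le0$. Here, the support is empty, the projection is a point, and the robust face is all of $\mathcal C^{\mathrm{ROB}}$. We obtain $\dim(\mathcal C^{\mathrm{ROB}})=\dim(\mathcal C^{\mathrm{NOM}})+n+1$. For the given $\pi$, the codimension of $F^{\mathrm{ROB}}(\pi)$ is therefore $|S|-\dim\big(\operatorname{proj}_S(F^{\mathrm{NOM}}(\pi))\big)$, which yields the facet criterion. □

The proof does not require $\mathcal C^{\mathrm{NOM}}$ to be full-dimensional, and it covers the cases $Y=\emptyset$, $S=\emptyset$, and $\pi_0=0$ without change. It also explains why only the projection of the nominal face matters. Every nominal solution already occurs on the robust face with $z=0$, so the factor $U$ contains all directions in $x$. Raising $z$ at a solution $y\in Y$ adds the direction $(y_S,1)$, which depends on $y$ only through $y_S$. We illustrate this with two consequences observed in [6].

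**Example 1** Consider a recyclable, uncertainty-exclusive inequality with $S\ne\emptyset$ and $\dim(F^{\mathrm{NOM}}(\pi))=n-1$. The affine hull of its face is the hyperplane $\sum_{i\in S}\pi_ix_i=\pi_0$, which projects onto a hyperplane of $\mathbb R^S$. Hence, the recycled inequality defines a facet.

Dominated inequalities can yield facets as well. Let $X$ consist of the incidence vectors of the independent sets of a graph, and let $Q$ be a non-empty clique whose nodes have positive deviations. For $\sum_{i\in Q}x_i\le1$, the set $\operatorname{proj}_Q(Y)$ consists of the $|Q|$ unit vectors. Thus, $z+\sum_{i\in Q}p_i\ge\sum_{i\in Q}\hat c_ix_i$ defines a facet, whether or not $Q$ is maximal.

Uncertainty-exclusiveness enters the proof only through the choice of $\varepsilon$. The same argument therefore also shows what happens without it.

**Proposition 1** *For an arbitrary recyclable inequality, (3) and the facet criterion of Theorem 1 hold with $F^{\mathrm{NOM}}(\pi)$ replaced by $\operatorname{conv}(Y')$, where*
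$$Y'=\{y\in Y\mid y_i=0\text{ for all }i\in S\text{ with }\hat c_i=0\}.$$

**Proof** Define $W$ using $Y'$ instead of $Y$. Consider a point of $T$ with $z>0$. By Lemma 1, it satisfies $x\in Y$ and $zx_i=-p_i\le0$ for all $i\in S$ with $\hat c_i=0$. Hence, $x\in Y'$, which gives $\operatorname{aff}(T)\subseteq U\times W$.

For the converse, choose $\varepsilon>0$ no larger than any positive deviation. The points (5) with $z=0$ or $x\in Y'$ still satisfy $p_i=(\hat c_i-z)x_i\ge0$ for all $i\in S$, and so they belong to $T$. These are the only points needed, and the rest of the proof is unchanged. □

## 4 Conclusions

We proved the dimension formula and the facet criterion of Büsing, Gersing, and Koster from one slack identity and one linear substitution. For a recyclable, uncertainty-exclusive inequality, the affine hull of the robust face splits into two factors. One consists of the affine hull of the nominal solutions together with the variables $p_i$ outside the support. The other is spanned by the homogenized projection of the nominal face.

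For future research, it would be interesting to see whether a similar decomposition helps to determine the faces induced by the partially recycled inequalities of [6, Sect. 5], whose nominal inequalities have coefficients of both signs.

## References

1. Bertsimas, D., Sim, M.: Robust discrete optimization and network flows. Mathematical Programming **98**(1–3), 49–71 (2003)
2. Bertsimas, D., Sim, M.: The price of robustness. Operations Research **52**(1), 35–53 (2004)
3. Atamtürk, A.: Strong formulations of robust mixed 0–1 programming. Mathematical Programming **108**(2–3), 235–250 (2006)
4. Joung, S., Park, S.: Robust mixed 0–1 programming and submodularity. INFORMS Journal on Optimization **3**(2), 183–199 (2021)
5. Büsing, C., Gersing, T., Koster, A.M.C.A.: Recycling inequalities for robust combinatorial optimization with budget uncertainty. In: Integer Programming and Combinatorial Optimization (IPCO 2023). Lecture Notes in Computer Science, vol. 13904, pp. 58–71. Springer, Cham (2023)
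6. Büsing, C., Gersing, T., Koster, A.M.C.A.: Recycling valid inequalities for robust combinatorial optimization with budgeted uncertainty. Mathematical Programming **210**, 97–146 (2025). https://doi.org/10.1007/s10107-024-02135-7
7. Gersing, T.: Algorithms for robust combinatorial optimization with budgeted uncertainty and fair planning of the out-of-hours service for pharmacies. Dissertation, RWTH Aachen University (2024). https://doi.org/10.18154/RWTH-2024-05270
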